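\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\spn}{span}

\title{Learning Rate Transfer Across Depth in ReLU MLPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study any fixed number of gradient steps in infinitely wide ReLU networks of depth $L$ with mean-field initialization and no skip connections. By linearizing the first step, Jelassi et al.\ obtained the learning rate $L^{-3/2}$, and they left open whether it transfers across depth. We prove that in this architecture no dependence of the learning rate on $L$ both keeps the features bounded and moves the predictions as $L\to\infty$. We then divide the last hidden layer by one scalar, its root mean square over the training set. With this change, training has an infinite-depth limit, and learning rates transfer with no rescaling at all. Every learning rate that tends to zero with $L$ still learns nothing. The reason for transfer is that the first step moves the network off criticality: it reduces the tangent kernel from order $L$ to order one and confines all later learning to the two ends of the network.
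\end{abstract}

\section{Introduction}
Tuning a large network is expensive, so one would like to tune a small one and reuse the result. The maximal update parametrization ($\mu$P) makes this possible when the two networks differ in width \cite{yanghu,tp5}. Its justification is that the whole training trajectory has a nontrivial limit as the width grows. Jelassi, Hanin, Ji, Reddi, Bhojanapalli and Kumar \cite{jelassi} asked for the corresponding rule when ReLU networks differ in depth. We address that question by computing the large-depth limit of training itself, with finite step sizes and any fixed number of steps.

\subsection{Overview of Depth Scaling in $\mu$P}
For $u,u'\in\R^n$ write $\ip{u}{u'}=n^{-1}u\cdot u'$ and $\|u\|^2=\ip uu$. A network of width $n$ and depth $L$ maps an input $\xi\in\R^n$ to the features
\[
h^0(\xi)=\xi,\qquad h^\ell(\xi)=\phi\big(W^\ell h^{\ell-1}(\xi)\big),\qquad \phi(z)=\sqrt2\max\{0,z\}.
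\]
We set $\phi'(0)=0$. The entries of $W^1,\dots,W^L$ are initially independent $\cN(0,1/n)$, and those of the readout $v\in\R^n$ are independent $\cN(0,1)$. This is the initialization of \cite{jelassi}, with one output and with the factor $\sqrt2$ of \cite{he} placed in the activation.

Fix a training set $(\xi_a,y_a)$, $1\le a\le m$. The inputs are distinct unit vectors whose Gram matrix does not depend on $n$. We consider two outputs:
\begin{equation}\label{eq:models}
\text{bare: } f(\xi)=\ip{v}{h^L(\xi)},\qquad
\text{normalized: } f(\xi)=\frac{\ip{v}{h^L(\xi)}}{s},\quad s^2=\frac1m\sum_{a}\|h^L(\xi_a)\|^2 .
\end{equation}
Division by $s$ is a scalar, uncentered form of batch normalization \cite{ioffe}. By homogeneity, normalizing every layer in this way gives the same function of the weights.

Step $t=0,1,\dots$ uses a batch $\mathcal B_t\subset\{1,\dots,m\}$ and the $\mu$P updates
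\[
W^\ell\leftarrow W^\ell-\eta\nabla_{W^\ell}\mathcal L_t,\qquad v\leftarrow v-\eta n\nabla_v\mathcal L_t,\qquad
\mathcal L_t=\frac1{2|\mathcal B_t|}\sum_{a\in\mathcal B_t}(f(\xi_a)-y_a)^2 .
\]
Gradients pass through $s$. As in \cite{jelassi}, the first batch is a single example. We take $\mathcal B_0=\{1\}$ and assume $y_1\ne0$. The later batches are arbitrary.

The calculation in \cite{jelassi} expands the change of the pre-activations in layer $\ell$ to first order in $\eta$. Its mean square is of order $\eta^2\ell^3$, which suggests $\eta\propto L^{-3/2}$. The rule has since been extended to other architectures and tested at practical depths \cite{chen,wu}. Chizat and Netrapalli \cite{cn}, also working with an infinitesimal step, observed that it gives a vanishing decrease of the loss, and proposed a different output scale. Depth limits of training are known for residual networks with shrinking branches \cite{tp6,bordelon,yao,chaintron}, where each block is close to the identity. Transfer across width has been proved for linear networks \cite{hayou}. In a plain ReLU network no layer is close to the identity, and the features of different inputs become parallel at large depth \cite{hdr}.

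\subsection{Main Result: Transfer Without Rescaling}
Fix the data, the batches and a number of steps $T\ge1$. All quantities below are limits in probability as $n\to\infty$. Lemma \ref{lem:width} shows that these exist for $L>m(T+1)$. Write $h^\ell_t$ for the features after $t$ steps, $f^L_{t,a}(\eta)$ for the prediction on $\xi_a$, and
\[
\Theta^L_t(a,a')=\sum_{\ell=1}^L\big\langle\nabla_{W^\ell}f(\xi_a),\nabla_{W^\ell}f(\xi_{a'})\big\rangle_F+n\,\nabla_vf(\xi_a)\cdot\nabla_vf(\xi_{a'})
\]
for the tangent kernel at that time. At initialization $f=0$ and $s=1$, so the two models take the same first step, and $\Theta_0^L(a,a)=L+1$. Linearization therefore suggests, for both models, that $\eta$ must tend to zero with $L$.

\begin{theorem}\label{thm:main}
For the normalized network the following hold.
\begin{enumerate}
\item There are continuous functions $f^\infty_{t,a}:[0,\infty)\to\R$, with $f^\infty_{t,a}(0)=0$, such that for every $\bar\eta<\infty$
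\[
\lim_{L\to\infty}\ \max_{t\le T,\ a\le m}\ \sup_{0\le\eta\le\bar\eta}\big|f^L_{t,a}(\eta)-f^\infty_{t,a}(\eta)\big|=0 .
\]
\end{enumerate}
Now fix $\eta>0$ and $1\le t\le T$.
\begin{enumerate}\setcounter{enumi}{1}
\item As $\min(\ell,L-\ell)\to\infty$, the angle between $h^\ell_t(\xi_a)$ and $h^\ell_0(\xi_a)$ tends to a number $\theta_*\in(0,\pi/2)$ that depends only on $\eta|y_1|$.
\item There are $C,\nu>0$ such that, after $t$ steps, for all large $L$ and all $\ell$ and $a$,
\[
\|\nabla_{W^\ell}f(\xi_a)\|_F\le C\,2^{-\nu\min(\ell,L-\ell)} .
\]
\item The kernel $\Theta^L_t$ has a finite limit. This limit is positive definite unless all the predictions $f^\infty_{t,a}(\eta)$ vanish. It is always positive definite for $t=1$.
\end{enumerate}
\end{theorem}

Part 2 says that the features rotate by order one throughout the depth. Part 4 says that the limit still distinguishes all the training inputs. Part 1 gives transfer. Let $\mathcal R_L(\eta)=\frac1{2m}\sum_a(f^L_{T,a}(\eta)-y_a)^2$ be the final training loss, for $L\le\infty$.

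\begin{corollary}\label{cor:transfer}
In the normalized network, if $\eta_L$ minimizes $\mathcal R_L$ on $[0,\bar\eta]$ up to $o(1)$, then
\[
\lim_{L\to\infty}\ \sup_{L'\ge L}\Big(\mathcal R_{L'}(\eta_L)-\inf_{[0,\bar\eta]}\mathcal R_{L'}\Big)=0 .
\]
Along any sequence of learning rates tending to zero, $\mathcal R_L$ tends to the untrained loss. Hence optimal learning rates stay bounded away from zero whenever $\min_{[0,\bar\eta]}\mathcal R_\infty<\mathcal R_\infty(0)$. This holds, for example, if $T=1$, $\bar\eta>0$ and all labels are positive. It also holds for every $T$ if $m=1$ and $\bar\eta\ge\pi$.
\end{corollary}

Without normalization, the two requirements of $\mu$P, stability and a nontrivial update, are incompatible at large depth.

\begin{theorem}\label{thm:bare}
Train the bare network with any learning rates $\eta_L\ge0$. Suppose that $\max_{t\le T,a}\|h^L_t(\xi_a)\|$ stays bounded as $L\to\infty$. Then for all $t\le T$ and all $a$, both the prediction $f^L_{t,a}(\eta_L)$ and the angle between $h^L_t(\xi_a)$ and $h^L_0(\xi_a)$ tend to zero.
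\end{theorem}

The mechanism is as follows. The first update perturbs only the neurons that were active, so it switches off more neurons than it switches on. This moves the network from the critical point into the ordered phase of \cite{poole,schoenholz}, and we show that its layer maps become contractions. Later gradients are then exponentially small away from the two ends. The limiting prediction is a product of two factors. The lower end computes a positive function of the input, which the middle layers carry in the norm of the features. The upper end computes a scalar that multiplies it.

The fall of the kernel resembles the catapult effect \cite{catapult}, and the one-dimensional middle resembles the bottleneck found in \cite{jacot} for regularized minimizers. Neither result is used below.

\section{Proof of Theorems \ref{thm:main} and \ref{thm:bare}}

\subsection{Notation and the Infinite-Width Model}
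Changing the signs of $v$ and of all labels, we may assume $y_1>0$. The \emph{forward pass} of an input $x^0=\xi$ is
\begin{equation}\label{eq:forward}
z^\ell=W^\ell x^{\ell-1},\qquad \rho^\ell=\|\phi(z^\ell)\|,\qquad x^\ell=\phi(z^\ell)/\rho^\ell .
\end{equation}
Thus $h^\ell=\rho^1\cdots\rho^\ell x^\ell$. Let $D^\ell$ be multiplication by $\phi'(z^\ell)/\rho^\ell$, and let $\Pi^\ell$ project orthogonally to $x^\ell$. The Jacobian of $x^{\ell-1}\mapsto x^\ell$ is $J^\ell=\Pi^\ell D^\ell W^\ell$. Note that $D^\ell W^\ell x^{\ell-1}=x^\ell$, so $J^\ell x^{\ell-1}=0$. The \emph{backward pass} with terminal vector $u$ is
\begin{equation}\label{eq:backward}
b^L=D^Lu,\qquad b^\ell=D^\ell(W^{\ell+1})^*b^{\ell+1}.
\end{equation}

A subscript $a$ refers to the input $\xi_a$. Write $f(\xi_a)=N_ao_a$ with $o_a=\ip v{x^L_a}$. Here $N_a=\|h^L(\xi_a)\|/s$ in the normalized network, and $N_a=\|h^L(\xi_a)\|$ in the bare one. Put
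\[
O^\ell_a=\nabla_{W^\ell}o_a,\qquad G^\ell_a=\nabla_{W^\ell}\log\|h^L(\xi_a)\|.
\]
Both have the form $b^\ell\otimes x_a^{\ell-1}$, where $(b\otimes x)u=\ip xu b$. Their terminal vectors are $v-o_ax^L_a$ and $x^L_a$. In the normalized network $\sum_aN_a^2=m$ and
\begin{equation}\label{eq:grad}
\nabla_{W^\ell}f(\xi_a)=N_aO^\ell_a+\frac{N_ao_a}{m}\sum_{a'}N_{a'}^2\,(G^\ell_a-G^\ell_{a'}).
\end{equation}
In the bare network the gradient is $N_aO_a^\ell+N_ao_aG^\ell_a$. In both, a step adds $\sum_ab^\ell_a\otimes x_a^{\ell-1}$ to $W^\ell$, where $b_a$ has a terminal vector $c_av+c_a'x^L_a$, and it adds $\sum_ac_ax_a^L$ to $v$.

\paragraph{A network on a Hilbert space.}
We represent infinite width by operators, in the spirit of \cite{tp4b,ccff}. Let $H$ be the $L^2$ space of two independent sequences of i.i.d.\ standard Gaussians. Let $\cU,\cV\subset H$ be the closed linear spans of the two sequences. Each layer is a copy of $H$, on which $\phi$ acts pointwise. We embed the inputs isometrically in $\cU$ and initialize
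\[
W_0^\ell=U+V_\ell^*,\qquad v_0=g .
\]
Here $g\in\cV$ is a unit vector, and $U,V_\ell:H\to H$ are linear isometries with ranges $\cU$ and $\cV$. Training is defined by the formulas above.

For unit vectors $x,x'$ at angle $\theta$, the arc-cosine formula \cite{chosaul} gives
\[
\ip{\phi(Ux)}{\phi(Ux')}=\pi^{-1}\big(\sin\theta+(\pi-\theta)\cos\theta\big).
\]
The right side decreases in $\theta$ and exceeds $\cos\theta$ for $\theta>0$. So the images of the unit sphere under the iterates of $x\mapsto\phi(Ux)$ are nested and shrink to a single point $e^\infty$. Put
\[
e^0=\xi_1,\qquad e^\ell=\phi(Ue^{\ell-1}),\qquad \beta^\ell=\phi'(Ue^{\ell-1})\,g .
\]
These are unit vectors, and they converge to $e^\infty$ and $\beta^\infty=\phi'(Ue^\infty)g$. Choose $V_\infty$ with $V_\infty\beta^\infty=g$. Let $V_\ell$ be $V_\infty$ composed with the planar rotation taking $\beta^\ell$ to $\beta^\infty$. Then $V_\ell\beta^\ell=g$, and $V_\ell\to V_\infty$ in operator norm.

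With this choice, the first forward pass is $e^\ell$ and its backward pass with terminal vector $g$ is $\beta^\ell$. Writing $\eps=\eta y_1$, the first step produces
\begin{equation}\label{eq:A}
A^\ell=U+V_\ell^*+\eps\,\beta^\ell\otimes e^{\ell-1},\qquad v_1=g+\eps e^L .
\end{equation}
We write $\bar x^\ell,\bar z^\ell$ for the forward pass of $\xi_1$ through the operators $A^\ell$.

\paragraph{Histories.}
Besides finite networks we use a \emph{lower network}, with layers $1,2,\dots$, and an \emph{upper network}, with layers $\dots,-1,0$. The upper network has no input and uses $V_\infty$ in every layer.

A \emph{history} in any of these networks is a finite chronological list of passes, grouped into steps. Pass $i$ consists of a solution of \eqref{eq:forward} and a solution of the recursion in \eqref{eq:backward}, the latter not identically zero, for the operators
\[
U+V_\ell^*+\sum_{j\text{ in an earlier step}}b_j^\ell\otimes x_j^{\ell-1}.
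\]
If there is a last layer, the terminal vector is a combination of $x_i$ and a readout in $g+\spn\{x_j:j<i\}$. Passes in the same step have different inputs. In the upper network a step has at most one pass. Finally, we require
\begin{equation}\label{eq:span}
V_\ell^*x_i^{\ell-1}\in\spn\{b_j^\ell:j<i\},\qquad U^*b_i^\ell\in\spn\{x_j^{\ell-1}:j\le i\}.
\end{equation}
Put $\gamma_i^\ell=V_{\ell+1}b_i^{\ell+1}$, replaced in the last layer by the appropriate multiple of $g$. Then \eqref{eq:span} gives
\begin{equation}\label{eq:structure}
z_i^\ell\in Ux_i^{\ell-1}+\spn\{b^\ell_j:j<i\},\qquad
b_i^\ell\in D_i^\ell\big(\gamma_i^\ell+\spn\{x_j^\ell:j\le i\}\big).
\end{equation}
Thus $z_i^\ell$ is a function of the Gaussians $Ux_j^{\ell-1}$, $j\le i$, and $\gamma_j^\ell$, $j<i$. The vector $b_i^\ell$ is a function of these and $\gamma_i^\ell$.

Orthogonal Gaussians are independent. So the first condition in \eqref{eq:span} passes from each layer to the next, and the second passes to the previous one. In particular, training a finite network produces a history, once we omit the passes with zero backward vector.

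\subsection{Proof Details}
We first exclude dead layers and atoms at the kink of $\phi$. This is needed for both the width limit and the depth limit.

\begin{lemma}\label{lem:atoms}
Take a history with $i-1$ passes, where $i<L$ if the network is finite. Append a forward pass that satisfies the conditions above. Then $\rho_i^\ell>0$ and $z_i^\ell\ne0$ almost surely, in every layer. Moreover, $x^\ell_1,\dots,x^\ell_i$ are linearly independent in every non-last layer $\ell\ge i$, and in every non-last layer of the upper network.
\end{lemma}

\begin{proof}
We induct on $i$. We also prove that the backward vectors of a history are linearly independent in every layer.

Fix a non-last layer. Let $\mathcal F_j$ be generated by $\cU$ and $\gamma_1,\dots,\gamma_j$. For $j<i$, the induction hypothesis makes $\gamma_j$ a nondegenerate Gaussian given $\mathcal F_{j-1}$. By \eqref{eq:structure}, $z_j$ and $b_j-D_j\gamma_j$ are $\mathcal F_{j-1}$-measurable. Consider
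\[
Z=Uu+\sum_{j<i}c_jb_j,\qquad E=\bigcup_{c_j\ne0}\{z_j>0\}.
\]
On the event that $k$ is the largest index with $c_k\neq0$ and $z_k>0$, the sum stops at $k$. On $\{z_k>0\}$, that truncated expression is a nondegenerate Gaussian given $\mathcal F_{k-1}$. Off $E$ we have $Z=Uu$. Therefore
\begin{equation}\label{eq:star}
Z\ne0\text{ a.s.\ on }E,\qquad\text{and}\qquad Z\ne0\text{ a.s.\ if }u\ne0 .
\end{equation}
Using the largest $k$ with $c_k\neq0$, if there is one, also gives $\PP(Z>0)>0$ when $u\neq0$. Taking $Z=z_i$ proves the first two assertions in non-last layers.

Suppose next that $\sum_{j\le i}c_j\phi(z^\ell_j)=0$ in one of the stated layers, with nonempty support $I=\{j:c_j\ne0\}$. Let $I'$ be any set that occurs with positive probability as $\{j\in I:z^\ell_j>0\}$. By \eqref{eq:star}, $\sum_{j\in I'}c_jx_j^{\ell-1}=0$. By induction, the linear relations among $x_1^{\ell-1},\dots,x_i^{\ell-1}$ form a space of dimension at most one. Every pass is active with positive probability, so $I'$ must be empty or equal to $I$. Hence all passes in $I$ have the same active set.

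On the other hand, for $k<i$ the event
\[
E_k=\{Ux_k^{\ell-1}>0,\ Ux_j^{\ell-1}<0\text{ for all }j<k\}
\]
has positive probability, and on it $z_j^\ell=Ux_j^{\ell-1}$ for $j\le k$. So the earlier passes have distinct active sets. It follows that $I=\{j,i\}$ for some $j$, that $x_i^{\ell-1}=x_j^{\ell-1}$, and that $z^\ell_i=z^\ell_j$ on $\{z^\ell_j>0\}$.

If $j$ belongs to an earlier step, then $z_i^\ell-z_j^\ell$ is a combination of backward vectors in which $b^\ell_j$ has coefficient $1$. This contradicts \eqref{eq:star}. If $j$ belongs to the same step, use \eqref{eq:star} to see that $x_i^k=x_j^k$ forces $x_i^{k-1}=x_j^{k-1}$. The two inputs then coincide, which is excluded. This proves linear independence.

In the last layer, $z_i$ consequently contains a nondegenerate Gaussian summand independent of its other terms. This gives the first two assertions there.

Finally, append a nonzero backward pass $b_i$. In a layer where $E_i$ has positive probability, all $b_j$ and $x_j$ with $j<i$ vanish on $E_i$. There $b_i$ is proportional to $\gamma_i+cx_i$ for some $c$, and both $E_i$ and $x_i\mathbf 1_{E_i}$ are $\cU$-measurable. In a last layer this is nonzero because the terminal vector is nonzero. In all sufficiently high layers of the lower network it is nonzero because $\gamma_i\ne0$. In those layers $b_1,\dots,b_i$ are thus linearly independent. Independence in layer $\ell+1$ implies that $b_i^\ell$ is not $\mathcal F_{i-1}$-measurable, and so passes to layer $\ell$.
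\end{proof}

We can now identify the Hilbert space network with the wide limit.

\begin{lemma}\label{lem:width}
Let $L>m(T+1)$ and $\eta\ge0$. In either model, the predictions and the layerwise inner products of features and of gradients, up to time $T$, converge in probability as $n\to\infty$ to those of the Hilbert space network.
\end{lemma}

\begin{proof}
We use the master theorem of \cite{tp3}. It concerns a finite computation that starts from vectors with i.i.d.\ jointly Gaussian coordinates. The computation applies polynomially bounded coordinatewise functions, and multiplies by independent matrices with i.i.d.\ $\cN(0,1/n)$ entries or by their transposes. The theorem says that coordinate averages of polynomially bounded functions of the resulting vectors converge almost surely to expectations. In these expectations $Wx$ is represented by $\widehat Z(x)+\sum_jc_jb_j$, where:
\begin{itemize}
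\item the $\widehat Z(x)$ are centered and jointly Gaussian with covariance $\ip x{x'}$, and are independent of the initial vectors and of the corresponding families for $W^\top$ and for the other matrices;
\item the $b_j$ are the vectors to which $W^\top$ was applied earlier, and $\ip{\sum_jc_jb_j}{b_k}=\E[x\widehat Z'(b_k)]$ for each $k$, where $\widehat Z'$ is the family for $W^\top$.
\end{itemize}
The rule for $W^\top$ is symmetric.

Replace every scalar in the training computation by its value in the Hilbert space network. The result is a computation of this kind, with initial vectors $v$ and $W^1\xi_a$. By the independence argument that gave \eqref{eq:span}, the two terms above are $Ux$ and $V_\ell^*x$. So the frozen computation has the claimed limits.

By induction along the computation, its vectors differ from the true ones by $o(1)$ in norm, in probability. Indeed, the matrices have bounded operator norm with probability tending to one, and $\phi$ is Lipschitz. The scalars are continuous functions of inner products, since $\rho^\ell>0$. For a product $\phi'(z)u$, Lemma \ref{lem:atoms} shows that the two versions of $z$ differ in sign on a vanishing fraction of coordinates. The frozen $u$ has bounded fourth moment, so H\"older's inequality completes the induction.
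\end{proof}

From now on we work in $H$. For $\eps>0$, let $P$ be the projection onto $\cV\ominus\R g$. For $x$ in layer $\ell-1$, put $p(x)=(c,w)=(\ip x{e^{\ell-1}},\ip xg)$. Then
\begin{equation}\label{eq:Y}
A^\ell x=Yx+V_\ell^*Px,\qquad Yx:=Ux+(w+\eps c)\beta^\ell .
\end{equation}
For a unit vector $x$, the joint law of $(Ue^{\ell-1},g,Yx)$ depends only on $p(x)$. We may therefore define, on the closed unit disc,
\[
\rho(p)=\|\phi(Yx)\|,\qquad \Phi(p)=p\big(\phi(Yx)/\rho(p)\big),\qquad \chi(p)=\frac{\E\,\phi'(Yx)^2}{\rho(p)^2}.
\]
Jensen's inequality in $g$ gives $\rho\ge1$, so $\Phi$ is a continuous map of the disc into itself. Also
\begin{equation}\label{eq:Yfacts}
P\phi(Yx)=0,\qquad \|Yu\|_{L^4}\le C\|u\|,\qquad \PP(|Yx|\le r)\le2r .
\end{equation}
The next lemma describes the state of the network after the first step.

\begin{lemma}\label{lem:fixed}
Let $\eps>0$ and write $\Phi(c,w)=(c',w')$.
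\begin{enumerate}
\item If $c>0$, then $c'\ge1/\pi$, the number $w'$ has the sign of $w+\eps c$, and
\[
\rho^2\ge1+(w+\eps c)^2,\qquad \tfrac14\le\PP(Yx>0)\le\tfrac12 .
\]
\item The iterates of $\Phi$ converge uniformly on the disc to a point $p_*=(c_*,w_*)$ in its interior, with $c_*,w_*>0$. The spectral radius of $D\Phi(p_*)$ is less than $1$, and $\chi(p_*)<1$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $c=\cos\theta>0$ use the coordinates
\[
\alpha=\eps+w/c,\qquad q=\tan^2\theta,\qquad Q=q+2\alpha^2=\tan^2\psi .
\]
Let $Z=Ue^{\ell-1}$. On $\{Z>0\}$ the variable $Yx/c$ has the form $Z+\sqrt Q\,\zeta$, and on $\{Z<0\}$ it has the form $Z+\sqrt q\,\zeta$, with $\zeta$ an independent standard Gaussian. Integration in polar coordinates gives, for $X=Z+\sqrt Q\,\zeta$,
\begin{align*}
2\PP(Z>0,X>0)&=1-\psi/\pi,\\
R(Q):=\E[\phi(Z)\phi(X)]&=(\pi-\psi+\tan\psi)/\pi,\\
M(Q):=\E[\phi(X)^2;Z>0]&=\big((\pi-\psi)\sec^2\psi+\tan\psi\big)/\pi,\\
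K(Q):=\E[\phi(X)^2;Z<0]&=1+Q-M(Q).
\end{align*}
Their derivatives in $Q$ are $R'=\sin\psi\cos\psi/(2\pi)$, $M'=1-\psi/\pi$ and $K'=\psi/\pi$. Gaussian integration by parts gives $\rho w'=c\alpha(1-\psi/\pi)$. Hence $\Phi$ takes the form
\begin{equation}\label{eq:map}
\alpha'=\eps+\alpha\,\Gamma(Q),\qquad q'=F(Q,q):=\frac{M(Q)+K(q)}{R(Q)^2}-1,
\end{equation}
where
\[
\Gamma=\frac{1-\psi/\pi}{R}=1-\frac{\sqrt Q}{\pi R}.
\]
We have $\rho^2=c^2(M(Q)+K(q))\ge c^2(1+q+\alpha^2)$, because $M'\ge1/2$. Since $K(q)\le K(Q)$, we have $c'\ge R\cos\psi\ge1/\pi$. Finally,
\begin{equation}\label{eq:active}
2\PP(Yx>0)=1-(\psi-\theta)/\pi .
\end{equation}
This proves part 1. It also shows that $\chi<1$ whenever $\alpha\ne0$.

Let $F_0=M/R^2-1$. Then $\pi^2R^3F_0'=(\pi-\psi)^2-\sin^2\psi>0$, so $F_0$ increases from $0$ to $\pi^2/2-1$. We claim that
\begin{equation}\label{eq:elastic}
Q|\partial_QF|+q\,\partial_qF<F\qquad\text{if }0<q\le Q\text{ and }\theta\le0.38\pi .
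\end{equation}
The identities $M-QM'=R$ and $K(q)-qK'(q)=1-R(q)$ give, with $R=R(Q)$,
\[
R^2(F-Q\partial_QF-q\partial_qF)\ge1-R^2+2QR'M/R .
\]
The bounds $\pi(R-1)<\tan\psi\,(1-\cos\psi)$ and $R\le\sec\psi$ imply $R^2-1<2QR'\sec\psi$. Moreover
\[
\pi(M\cos\psi-R)=(\sec\psi-1)(\pi-\psi-\sin\psi)\ge0 .
\]
This proves \eqref{eq:elastic} when $\partial_QF\ge0$.

In the other case, $F_0'>0$ and $2QR'\le R$ give $-Q\partial_QF\le K(q)/R^2$. It then suffices to show $q\theta/\pi<R^2F_0(Q)$. The right side increases with $Q$. At $Q=q$ it is at least $q(1-\theta/\pi)^2$, by Bessel's inequality for $\phi(X)\mathbf 1_{Z>0}$ and the orthonormal pair $\phi(Z),\phi'(Z)\zeta$. Since $0.62^2>0.38$, the claim follows.

Let $\mathcal A$ be the intersection of the iterated images of the disc. It is compact and nonempty, and $\Phi(\mathcal A)=\mathcal A$. Uniform convergence will follow once we show that $\mathcal A$ is a point. On $\mathcal A$ we have $c\ge0$. By part 1 and continuity, we then have $c\ge1/\pi$, so $\theta\le2\pi/5$. The ratio
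\[
\frac{K(q)}{R(q)^2}=\frac{\pi(\theta-\sin\theta\cos\theta)}{(\sin\theta+(\pi-\theta)\cos\theta)^2}
\]
increases with $\theta$ and is less than $2$ at $2\pi/5$. So $1+q'\le\pi^2/2+2<7<\sec^2(0.38\pi)$, and $\theta\le0.38\pi$ on $\mathcal A$. By \eqref{eq:map}, $\min_{\mathcal A}\alpha\ge\eps+\min(0,\min_{\mathcal A}\alpha)$. Hence $\alpha\ge\eps$ and $q\ge F_0(2\eps^2)>0$ on $\mathcal A$.

Let $\tau_\alpha,\tau_q,\tau_Q$ be the oscillations on $\mathcal A$ of $\log\alpha^2$, $\log q$ and $\log Q$. As $\Gamma$ decreases,
\[
\frac{\eps}{1-\Gamma(Q_{\max})}\le\alpha\le\frac{\eps}{1-\Gamma(Q_{\min})}\quad\text{on }\mathcal A .
\]
As $R$ increases, this gives $\tau_\alpha\le\tau_Q$. The region in \eqref{eq:elastic} is convex in logarithmic coordinates, so $\tau_q\le\kappa\max(\tau_Q,\tau_q)$ for some $\kappa<1$. If $\tau_Q>0$, then $\tau_q<\tau_Q$. But $Q=q+2\alpha^2$ would then have logarithmic oscillation strictly less than $\tau_Q$. So all three oscillations vanish, and $\mathcal A=\{p_*\}$.

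We have $w_*=c_*\alpha\Gamma>0$. A nonnegative function cannot equal $c_*\phi(Z)+w_*g$, so $c_*^2+w_*^2<1$.

For stability, use the maximum norm in the coordinates $(\log\alpha^2,\log q)$. At $p_*$,
\[
d\log\alpha'^2=\Gamma\,d\log\alpha^2+2Q\Gamma'\,d\log Q,\qquad |2Q\Gamma'|\le1-\Gamma .
\]
Also $d\log Q$ is a convex combination of the two coordinates, with positive weights. So $D\Phi(p_*)$ does not increase the norm, and by \eqref{eq:elastic} it makes the second coordinate strictly smaller than the original norm. Its square is therefore a strict contraction.
\end{proof}

For fixed $\ell$ and $\eps\to0$, the recursion \eqref{eq:map} started at $p=(1,0)$ gives $\alpha\sim\eps(\ell+1)$ and $q\sim2\eps^2\sum_{k\le\ell}k^2$ after $\ell$ layers. This is the $\eta^2\ell^3$ law of \cite{jelassi}. For fixed $\eps$ and $\ell\to\infty$, the recursion saturates instead.

Later steps involve infinitely many other directions in $H$. The next lemma shows that these contract as well. We allow $\ell=\infty$, which covers the upper network.

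\begin{lemma}\label{lem:contract}
Let $\eps>0$. There are a norm $|\cdot|$ on $\R^2$ and constants $B,C,r_0>0$ and $\kappa<1$ with the following property. Put
\[
[u]=|p(u)|+B\|Pu\|,\qquad d(x)=|p(x)-p_*|+B\|Px\|.
\]
Let $x$ be a unit vector and $W$ an operator with $\Delta:=d(x)+\|W-A^\ell\|\le2r_0$. Let $x',D,J$ be the output, gate and Jacobian of this layer. Then
\begin{equation}\label{eq:defect}
d(x')\le\kappa\,d(x)+C\|W-A^\ell\|,
\end{equation}
and for $u\perp x$,
\begin{equation}\label{eq:tangent}
\begin{gathered}
[Ju]\le\kappa[u]+C\Delta^{1/6}\|u\|,\qquad \|Ju\|\le\kappa\|u\|+C[u],\\
|\ip{x'}{DWu}|\le C[u]+C\Delta^{1/6}\|u\| .
\end{gathered}
\end{equation}
Let $\cN=\{x:\|x\|=1,\ d(x)\le r_0\}$ in each layer. Layers sufficiently close to $A^\ell$ map $\cN$ into $\cN$. On $\cN$, a composition of $k$ such layers is $C\kappa^k$-Lipschitz, and the product of its Jacobians has norm at most $C\kappa^k$.
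\end{lemma}

\begin{proof}
By Lemma \ref{lem:fixed}, we can choose the norm and $\kappa_0<1$ so that $|D\Phi(p_*)|<\kappa_0$ and $\sqrt{\chi(p_*)}<\kappa_0$. Let $x'_0,D_0,\Pi_0,J_0$ be the objects obtained by using the operator $Y$ of \eqref{eq:Y} in place of $W$. Differentiating $p(x_0')=\Phi(p(x))$, $Px_0'=0$ and $\|\phi(Yx)\|=\rho(p(x))$ along the sphere gives
\[
p(J_0u)=D\Phi(p(x))\,p(u),\qquad PJ_0u=0,\qquad |\ip{x_0'}{D_0Yu}|\le C|p(u)| .
\]
Write $u=u_1+u_2$, with $u_1\in\spn(x,e^{\ell-1})$ and $u_2$ orthogonal to this span. Since $u\perp x$ and $c_*<1$, we have $\|u_1\|\le C|p(u)|$. The Gaussian $Uu_2$ is independent of $D_0$. Hence
\[
\|J_0u\|\le\sqrt{\chi(p(x))}\,\|u\|+C|p(u)| .
\]

Now $\|Wx-Yx\|\le C\Delta$. By \eqref{eq:Yfacts} and Chebyshev's inequality, these two variables differ in sign with probability at most $C\Delta^{2/3}$. Thus $\|D-D_0\|_{L^4}\le C\Delta^{1/6}$, and H\"older's inequality gives
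\[
DWu=D_0Yu+DV_\ell^*Pu+O(\Delta^{1/6}\|u\|).
\]
Since $\|x'-x_0'\|\le C\Delta$, it follows that $Ju=J_0u+\Pi_0DV_\ell^*Pu+O(\Delta^{1/6}\|u\|)$.

A unit vector $\gamma$ in the range of $P$ is a standard Gaussian independent of $D_0$. Therefore
\[
\|PD\|=\sup_\gamma\|D\gamma\|\le\sqrt{\chi(p(x))}+C\Delta^{1/6}\le\kappa_0
\]
when $r_0$ is small. As $P\Pi_0=P$, we obtain
\[
\|PJu\|\le\kappa_0\|Pu\|+C\Delta^{1/6}\|u\|,\qquad
|p(Ju)|\le\kappa_0|p(u)|+C\|Pu\|+C\Delta^{1/6}\|u\| .
\]
Taking $\kappa\in(\kappa_0,1)$ and $B$ large proves \eqref{eq:tangent}.

For \eqref{eq:defect}, write $(\phi(Wx)-\phi(Yx))/\|\phi(Wx)\|=\widetilde D\,(Wx-Yx)$, where $\widetilde D$ is a difference quotient. It satisfies the same estimates as $D$. Hence $\|Px'\|\le\kappa_0\|Px\|+C\|W-A^\ell\|$. Also
\[
|p(x')-p_*|\le\kappa_0|p(x)-p_*|+C\|Px\|+C\|W-A^\ell\| .
\]
These two bounds give \eqref{eq:defect}, and with it the invariance of $\cN$.

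By \eqref{eq:tangent}, $J$ strictly contracts the equivalent norm $\|u\|+B'[u]$ on tangent vectors, if $B'$ is large and then $r_0$ is small. After increasing $\kappa$, this bounds the products of Jacobians. Finally, every $x\in\cN$ can be written
\[
x=ce^{\ell-1}+wg+Px+\sqrt{1-c^2-w^2-\|Px\|^2}\;u,
\]
with $u$ a unit vector orthogonal to $e^{\ell-1}$ and to $\cV$. Since $p_*$ is interior, this identifies $\cN$ in a bi-Lipschitz way with the product of a convex set and a sphere. So any $x,\tilde x\in\cN$ are joined in $\cN$ by a path of length at most $C\|x-\tilde x\|$. Integrating the Jacobian bound along that path gives the Lipschitz bound.
\end{proof}

Lemma \ref{lem:contract} is local, whereas the first layers move by order one during training. We need to know that the subsequent layers forget this. The key fact is that a backward vector vanishes wherever its forward pass is inactive.

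The next lemma also covers $\eps=0$. In that case $A^\ell=W_0^\ell$ and $\bar x^\ell=e^\ell$, and we let $P$ be the projection onto all of $\cV$ and put $Y=U$. Set $\omega(r)=\frac1{16}\PP(g<-3/r)$ for $r>0$, and $\omega(0)=0$.

\begin{lemma}\label{lem:forget}
Fix $\eps\ge0$. Consider a sequence of histories of bounded length, each with an appended forward pass $x,z$, and a sequence of layers $\ell\to\infty$. Suppose that:
\begin{itemize}
\item the first step contains at most the pass $e^\ell$, with backward vector a multiple of $\beta^\ell$;
\item every later pass of the history satisfies $\|z_j^\ell-\bar z^\ell\|\to0$;
\item the operator used by the appended pass satisfies $\|W^\ell-A^\ell\|\to0$.
\end{itemize}
Then
\[
\|Px^\ell\|^2+\omega(\|Px^\ell\|)\le\|Px^{\ell-1}\|^2+o(1).
\]
\end{lemma}

\begin{proof}
Write $x=x^{\ell-1}$, $z=z^\ell$ and $x'=x^\ell$. We have $\|z-Yx\|\le\|Px\|+o(1)$ and $\|\phi(Yx)\|\ge1$. Let $S=\{\bar z^\ell>0\}$, so that $\frac14\le\PP(S)\le\frac12$. The pair $(S,Yx)$ is independent of the range of $P$.

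Outside $S$ and an event of probability $o(1)$, all passes of the history after the first step are inactive. There \eqref{eq:structure} gives
\begin{equation}\label{eq:outside}
z=Ux+\tau\beta^\ell
\end{equation}
for a scalar $\tau$. If $\eps=0$, then $\beta^\ell=0$ off $S$, and we take $\tau=0$. If $\eps>0$, the event $\{Ue^{\ell-1}>0\}\setminus S$ has probability bounded below. Since $\|z\|$ is bounded, so is $\tau$.

Next, $\|\phi(z)\|$ is bounded below. If $\|Px\|\le1/2$, it is at least $1-1/\sqrt2-o(1)$. Otherwise, consider the event $\{Ue^{\ell-1}<0,\ U\bar x^{\ell-1}<0\}$. It has probability at least $1/4$, and on it $z=Ux$ outside an event of probability $o(1)$. The summand $UPx$ of $Ux$ has variance at least $1/4$. It is independent of this event and of $U(x-Px)$. So $\PP(z\ge1)$ is bounded below.

Put $r=\|Px'\|$. We may assume that $r$ stays bounded away from zero. Let $\gamma=Px'/r$. It is a standard Gaussian independent of $S$, $Yx$ and the right side of \eqref{eq:outside}. Hence
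\[
r=\ip\gamma{x'}=\ip{\gamma\mathbf 1_S}{x'}+o(1).
\]
The vectors $X=\phi(Yx)/\|\phi(Yx)\|$ and $u=\gamma\mathbf 1_S/\sqrt{\PP(S)}$ are orthonormal. Write $x'=c_1X+c_2u+u'$, with $u'$ orthogonal to both. Then $c_2=r/\sqrt{\PP(S)}+o(1)$, and
\[
2r^2+\|u'\|^2-o(1)\le c_2^2+\|u'\|^2=\sin^2\angle(x',X)\le\frac{\|\phi(z)-\phi(Yx)\|^2}{\|\phi(Yx)\|^2}\le2\|Px\|^2+o(1).
\]
The event $S\cap\{X\le4\}$ has probability at least $1/8$. On its intersection with $\{\gamma<-3/r\}$ we have $c_1X+c_2u\le-2+o(1)$. Since $x'\ge0$, this forces $u'\ge1$ there. So $\|u'\|^2\ge2\omega(r)$, which proves the lemma.
\end{proof}

This already settles vanishing learning rates. The argument needs no control of the layers far from the output.

\begin{lemma}\label{lem:vanish}
Let $\eta_L\to0$. In either model, suppose that the $N_a$ stay bounded up to time $T$. Then for all $t\le T$, all $a$ and each fixed $k\ge0$, we have $x_{t,a}^{L-k}\to e^\infty$ and $f^L_{t,a}(\eta_L)\to0$.
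\end{lemma}

\begin{proof}
We induct on $t$, and also prove that $v_t\to g$ and $\|W_t^{L-k}-W_0^{L-k}\|\to0$ for each $k$. These two statements are trivial at $t=0$. Assume them at time $t$, and assume the conclusion at earlier times.

Put $r=\sup_k\limsup_L\|Px_{t,a}^{L-k}\|$. Lemma \ref{lem:forget} with $\eps=0$ gives $r^2+\omega(r)\le r^2$, so $r=0$. Thus, for every $k$,
\[
x_{t,a}^{L-k}=\phi(Ux_{t,a}^{L-k-1})+o(1),\qquad \rho^{L-k}_{t,a}\to1 .
\]
The iterates of $x\mapsto\phi(Ux)$ converge uniformly on the sphere, so $x_{t,a}^{L-k}\to e^\infty$. Hence $o_a\to\ip g{e^\infty}=0$. The residuals, the readout gradient and the gradient in layer $L-k$ are now bounded. Multiplying by $\eta_L$ proves the two statements at time $t+1$.
\end{proof}

We turn to the normalized network with $\eta_L\to\eta>0$. Define $A^\ell$ using $\eps=\eta y_1$, and put
\[
\delta_\ell=|\eta_L-\eta|+2^{-\min(\ell,L-\ell)} .
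\]
We call a quantity indexed by $\ell$ \emph{small} if it is at most $C\delta_\ell^\nu$ for all large $L$ and all $\ell$, with $C,\nu>0$ independent of $\ell$ and $L$. Since $\delta_k\le2^{|k-\ell|}\delta_\ell$, smallness is preserved by convolution with $\kappa^{|k-\ell|}$, after decreasing $\nu$. Within a bounded distance of either end, small simply means bounded.

\begin{lemma}\label{lem:induction}
For $1\le t\le T$ the following hold. All limits depend on the sequence $(\eta_L)$ only through $\eta$.
\begin{enumerate}
\item[(a)] $\|W_t^\ell-A^\ell\|$ is small. For fixed $k$, the operators $W_t^k$ and $W_t^{L-k}$ and the readout $v_t$ converge in norm. The limits are generated by histories in the lower and upper networks.
\item[(b)] $\|x^\ell_{t,a}-\bar x^\ell\|$ and $\|\nabla_{W^\ell}f(\xi_a)\|_F$ are small.
\item[(c)] $N_a$ has a positive limit $N_{t,a}$, and $o_a$ has a limit $o_t$ that does not depend on $a$. For fixed $k$, the gradients in layers $k$ and $L-k$ converge.
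\end{enumerate}
\end{lemma}

\begin{proof}
Statement (a) at $t=1$ follows from \eqref{eq:A}. Assume (a) at time $t$ and all three statements at earlier times. We prove (b) and (c) at time $t$ and, if $t<T$, statement (a) at time $t+1$. We omit the subscript $t$.

\emph{Step 1: the forward pass enters the contracting region.} By Lemma \ref{lem:atoms}, the forward pass of $\xi_a$ in the lower network is well defined. By (a), the finite-depth pass converges to it in each fixed layer. Lemma \ref{lem:forget} applies in the lower network as $\ell\to\infty$. Taking the upper limit in its conclusion gives $Px_a^\ell\to0$. Then $p(x_a^\ell)=\Phi(p(x_a^{\ell-1}))+o(1)$, and Lemma \ref{lem:fixed} gives $d(x_a^\ell)\to0$.

So we can fix $k$ such that, for all large $L$, the vectors $x_a^k$ and $\bar x^k$ lie in $\cN$, and Lemma \ref{lem:contract} applies to all layers $k<\ell\le L-k$. By \eqref{eq:defect}, $d(x_a^\ell)$ is small. Now replace $W^\ell$ by $A^\ell$ one layer at a time and use the Lipschitz bound. This shows that $\|x_a^\ell-\bar x^\ell\|$ is small.

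\emph{Step 2: the forward pass converges at the upper end.} In the upper network, send $\cN$ from layer $-j$ to layer $-k$, for $j>k$. The images are nested and have diameter at most $C\kappa^{j-k}$. Their closures therefore meet in one point. For fixed large $j$, the vector $x_a^{L-j}$ eventually lies in the set $\cN$ of the upper network, and the finitely many intervening operators converge. So $x_a^{L-k}$ converges to that point, for every $a$.

The same holds for every larger $k$, and this defines a forward pass in the upper network up to layer $-k$. It is also a limit of passes started in layer $-j$ from a vector of $\cN$ with $Px=0$. Those passes satisfy the first condition in \eqref{eq:span}, and the spans there are closed. So Lemma \ref{lem:atoms} applies. The limiting pass continues to layer $0$, with positive gains and no atoms at zero, and the finite-depth passes converge to it.

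In particular, all gains $\rho_a^\ell$ are bounded below. The boundedly many layers outside the contracting region thus change only the constants, and we have
\begin{equation}\label{eq:products}
\|J_a^{j}\cdots J_a^{\ell+1}\|\le C\kappa^{j-\ell},\qquad \|x_a^\ell-x_{a'}^\ell\|\le C\kappa^\ell\qquad(0\le\ell\le j\le L).
\end{equation}
By dominated convergence, $\log(N_a/N_{a'})=\sum_\ell\log(\rho_a^\ell/\rho_{a'}^\ell)$ converges. Since $\sum_aN_a^2=m$, this proves the assertions about $N_a$ in (c). The assertion about $o_a$ follows from the convergence of $v$ and $x_a^L$.

\emph{Step 3: the gradients are small.} The backward vector of $O_a^\ell$ is $D_a^\ell(J_a^L\cdots J_a^{\ell+1})^*(v-o_ax_a^L)$. Hence $\|O_a^\ell\|_F\le C\kappa^{L-\ell}$. The $G_a^\ell$ are not small, but by \eqref{eq:grad} we need only their differences.

Omit $a$ for the moment and write $G^\ell=(D^\ell\lambda^\ell)\otimes x^{\ell-1}$, where
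\[
\lambda^L=x^L,\qquad \lambda^{\ell-1}=(W^\ell)^*D^\ell\lambda^\ell .
\]
Then $\ip{\lambda^\ell}{x^\ell}=1$ in every layer. For $\ell<L$ it follows that
\begin{equation}\label{eq:series}
\ip{\lambda^\ell}{u}=\sum_{j=\ell+1}^L\ip{x^j}{D^jW^ju_{j-1}},\qquad u_j=J^j\cdots J^{\ell+1}u .
\end{equation}
By \eqref{eq:products}, $\lambda^\ell$ is bounded. If $u\perp x^\ell$, summing the first inequality of \eqref{eq:tangent} gives $\sum_j[u_j]\le C[u]+C\delta_\ell^\nu\|u\|$. In the end layers the inequalities we use hold trivially, after enlarging $C$. The last inequality of \eqref{eq:tangent} now gives, for every $u$,
\begin{equation}\label{eq:lambda}
|\ip{\lambda^\ell}u|\le C|\ip u{x^\ell}|+C[u]+C\delta_\ell^\nu\|u\| .
\end{equation}

Let $E$ be the event that $z_a^\ell$ and $z_{a'}^\ell$ have different signs. Both are at small distance from $\bar z^\ell$, so $\PP(E)$ is small by \eqref{eq:Yfacts}. Take $u=\mathbf 1_E\lambda^\ell$ in \eqref{eq:lambda}. The vectors $e^\ell$ and $\bar x^\ell$ and the unit vectors of $\cV$ are bounded in $L^4$, and $\|x^\ell-\bar x^\ell\|$ is small. By H\"older's inequality the right side is small. Thus $\|\mathbf 1_E\lambda^\ell\|$ is small, and hence so is $\|(D_a^\ell-D_{a'}^\ell)\lambda_{a'}^\ell\|$.

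Put $\mu^\ell=\lambda_a^\ell-\lambda_{a'}^\ell$. The quantity $|\ip{\mu^\ell}{x_a^\ell}|=|\ip{\lambda_{a'}^\ell}{x_{a'}^\ell-x_a^\ell}|$ is small. Subtracting the two recursions therefore shows that
\[
\|\mu^{\ell-1}-(J_a^\ell)^*\mu^\ell\|\quad\text{is small.}
\]
By \eqref{eq:products}, $\|\mu^\ell\|$ is small. So $\|G_a^\ell-G_{a'}^\ell\|_F$ is small. This proves (b), and also the first assertion of (a) at time $t+1$.

\emph{Step 4: the gradients converge at both ends.} The limiting pre-activations have no atoms at zero. So the gates $D_a^k$ and $D_a^{L-k}$ converge strongly for each fixed $k$.

At the upper end, $O_a^{L-k}$ and $G_a^{L-k}$ therefore converge, to limits independent of $a$. By \eqref{eq:grad}, the limiting update comes from a single pass. Its terminal vector is a multiple of $v-o_tx$, and the readout changes by the same multiple of $x$. This extends the upper history, unless the multiple is zero.

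At the lower end, $O_a^k\to0$. The series for $\lambda_a^k$ given by \eqref{eq:series} converges term by term and has a uniform geometric bound. So $G_a^k$ converges. The partial sums of the limiting series are backward passes in truncations of the lower network, with terminal vectors $x_a^j$. They satisfy the second condition in \eqref{eq:span}, and hence so does their limit. This extends the lower history and completes the induction.
\end{proof}

It remains to assemble these results.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Set $f^\infty_{t,a}(\eta)=N_{t,a}o_t$ for $\eta>0$ and $t\ge1$, and set it to zero otherwise. In the normalized network $N_a\le\sqrt m$. So Lemmas \ref{lem:vanish} and \ref{lem:induction} show that $f^L_{t,a}(\eta_L)\to f^\infty_{t,a}(\eta)$ whenever $\eta_L\to\eta\in[0,\infty)$. A diagonal argument shows that the limit is continuous. Compactness then gives uniform convergence on $[0,\bar\eta]$, which is part 1.

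Now take $\eta_L=\eta$. Lemma \ref{lem:induction}(b) gives part 3. It also gives part 2 with $\theta_*=\arccos c_*$, since $p(\bar x^\ell)\to p_*$ and $x_{0,a}^\ell-e^\ell\to0$.

By part 3 and Lemma \ref{lem:induction}(c), $\Theta_t^L$ converges. Its limit is the Gram matrix of the limiting gradients in the lower network, the upper network and the readout. Suppose that $o_t\ne0$ and that $(c_a)$ is a null vector. The readout component gives $\sum_ac_aN_{t,a}=0$. Then \eqref{eq:grad} gives $\sum_ac_aN_{t,a}G_a^\ell=0$ in every layer of the lower network. Each $G_a^\ell$ is nonzero, because $\ip{\lambda_a^{\ell-1}}{x_a^{\ell-1}}=1$. Append these $m$ passes to the lower history. Lemma \ref{lem:atoms} shows that the $x_a^{\ell-1}$ are linearly independent for large $\ell$. Hence every $c_a=0$. Finally, \eqref{eq:A} gives
\begin{equation}\label{eq:o1}
o_1=w_*+\eps c_*\ge\eps/\pi>0 .\qedhere
\end{equation}
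\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:transfer}]
The general assertions follow from the uniform convergence of $\mathcal R_L$ to the continuous function $\mathcal R_\infty$. For $T=1$,
\[
\mathcal R_\infty(\eta)-\mathcal R_\infty(0)=\tfrac12o_1^2-\frac{o_1}m\sum_aN_{1,a}y_a .
\]
Here $\sum_aN_{1,a}\ge\sqrt m$. Also $o_1^2=\frac1m\sum_af^\infty_{1,a}(\eta)^2$ is continuous and vanishes at $\eta=0$. So for positive labels the difference is negative at small $\eta$.

For $m=1$, continuity and \eqref{eq:o1} give some $\eta\in(0,\pi]$ with $o_1=y_1$. All later limiting updates then vanish, so $\mathcal R_\infty(\eta)=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bare}]
After the first step, the pass of $\xi_1$ follows $\Phi$ from $(1,0)$, with $\eps=\eta_Ly_1$. By Lemma \ref{lem:fixed}, $c\ge1/\pi$ and $w\ge0$ in every layer. Therefore
\[
\|h_1^L(\xi_1)\|^2\ge\big(1+\eta_L^2y_1^2/\pi^2\big)^L .
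\]
Bounded features thus force $\eta_L\to0$, and Lemma \ref{lem:vanish} gives both conclusions.
\end{proof}

\section{Conclusion}
Over a fixed number of steps, a bare ReLU network with mean-field initialization has no stable, nontrivial depth limit under any scaling of its learning rate. One scalar normalization produces such a limit, at a learning rate that does not depend on depth. A calculation at initialization cannot detect this, because the contraction behind it is created by the first step.

The theorems take the width to infinity first, keep the data and the number of steps fixed, and use a first batch of size one. They do not say how deep a network must be for the limit to be accurate, so they do not conflict with power laws measured over long runs at moderate depth. The limit also has a restricted form: its predictions $N_{t,a}o_t$ all share one sign. Larger first batches, training times that grow with $L$, and depth proportional to width remain open.

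\begin{thebibliography}{99}\small
\bibitem{bordelon} B.~Bordelon, L.~Noci, M.~B.~Li, B.~Hanin and C.~Pehlevan. Depthwise hyperparameter transfer in residual networks: dynamics and scaling limit. ICLR, 2024.
\bibitem{chaintron} L.-P.~Chaintron, L.~Chizat and J.~Maass. ResNets of all shapes and sizes: convergence of training dynamics in the large-scale limit. arXiv:2603.18168.
\bibitem{chen} W.~Chen, J.~Wu, Z.~Wang and B.~Hanin. Principled architecture-aware scaling of hyperparameters.\ ICLR, 2024.
\bibitem{ccff} L.~Chizat, M.~Colombo, X.~Fern\'andez-Real and A.~Figalli. Infinite-width limit of deep linear neural networks. \emph{Comm.\ Pure Appl.\ Math.}, 2024.
\bibitem{cn} L.~Chizat and P.~Netrapalli. The feature speed formula: a flexible approach to scale hyper-parameters of deep neural networks. NeurIPS, 2024.
\bibitem{chosaul} Y.~Cho and L.~Saul. Kernel methods for deep learning. NeurIPS, 2009.
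\bibitem{hayou} S.~Hayou. A proof of learning rate transfer under $\mu$P. Preprint, 2025.
\bibitem{hdr} S.~Hayou, A.~Doucet and J.~Rousseau. On the impact of the activation function on deep neural networks training. ICML, 2019.
\bibitem{he} K.~He, X.~Zhang, S.~Ren and J.~Sun. Delving deep into rectifiers: surpassing human-level performance on ImageNet classification. ICCV, 2015.
\bibitem{ioffe} S.~Ioffe and C.~Szegedy. Batch normalization: accelerating deep network training by reducing internal covariate shift. ICML, 2015.
\bibitem{jacot} A.~Jacot. Implicit bias of large depth networks: a notion of rank for nonlinear functions. ICLR, 2023.
\bibitem{jelassi} S.~Jelassi, B.~Hanin, Z.~Ji, S.~J.~Reddi, S.~Bhojanapalli and S.~Kumar. Depth dependence of $\mu$P learning rates in ReLU MLPs. arXiv:2305.07810.
\bibitem{catapult} A.~Lewkowycz, Y.~Bahri, E.~Dyer, J.~Sohl-Dickstein and G.~Gur-Ari. The large learning rate phase of deep learning: the catapult mechanism. arXiv:2003.02218.
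\bibitem{poole} B.~Poole, S.~Lahiri, M.~Raghu, J.~Sohl-Dickstein and S.~Ganguli. Exponential expressivity in deep neural networks through transient chaos. NeurIPS, 2016.
\bibitem{schoenholz} S.~Schoenholz, J.~Gilmer, S.~Ganguli and J.~Sohl-Dickstein. Deep information propagation. ICLR, 2017.
\bibitem{wu} S.~Wu, H.~Zhang, X.~Ma, S.~Bian, Y.~Zhang, X.~Chen and W.~Lin. Hyperparameter transfer laws for non-recurrent multi-path neural networks. arXiv:2602.07494.
\bibitem{tp3} G.~Yang. Tensor programs III: neural matrix laws. arXiv:2009.10685.
\bibitem{yanghu} G.~Yang and E.~J.~Hu. Feature learning in infinite-width neural networks. arXiv:2011.14522.
\bibitem{tp5} G.~Yang, E.~J.~Hu et al. Tensor programs V: tuning large neural networks via zero-shot hyperparameter transfer. arXiv:2203.03466.
\bibitem{tp4b} G.~Yang and E.~Littwin. Tensor programs IVb: adaptive optimization in the infinite-width limit. arXiv:2308.01814.
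\bibitem{tp6} G.~Yang, D.~Yu, C.~Zhu and S.~Hayou. Tensor programs VI: feature learning in infinite-depth neural networks. arXiv:2310.02244.
\bibitem{yao} Z.~Yao, R.~Wu and T.~Gao. Feature learning dynamics in infinite-depth neural networks. arXiv:2512.21075.
\end{thebibliography}
\end{document}
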